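# AGGREGATION OF INTEGER PROGRAMMING PROBLEMS BY FINITELY MANY MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed matrix, Farkas' lemma needs only finitely many multipliers, whatever the right hand side. This paper determines when the same is true of Kannan's analog for integer programming, in which infeasibility is shown by one infeasible combination of the equations. Let $A$ be an integer matrix of full row rank.

(i) One finite list of multipliers serves for all right hand sides and all explicit bounds on the variables if and only if the nonzero entries of each circuit of $A$ are pairwise coprime. These are also exactly the matrices for which the analog holds when each variable ranges over an arbitrary, possibly infinite, interval.

(ii) For variables that are only required to be nonnegative, we characterize the matrices that have a finite list, and show that deciding nonexistence is *NP*-complete.

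(iii) For nonnegative variables and bounded feasible sets, we determine the least size of the coefficients of an infeasible aggregated equation, for each infeasible right hand side, up to a factor depending only on $A$. Its worst case grows as an integer power of the right hand side. The exponent is at most the binary logarithm of the largest subdeterminant.

**Keywords:** integer programming, aggregation, Farkas' lemma, knapsack problem, circuits.

## Section 1. Introduction

Let $A$ be an $m\times n$ integer matrix of rank $m$. A *box* is a product $I=I_1\times\cdots\times I_n$ of nonempty sets of consecutive integers, finite or infinite. For $b\in\mathbb Z^m$, the *system* $(b,I)$ is the question:

$$\text{Is there an } x\in I \text{ with } Ax=b\,?\tag{1.1}$$

We say that a rational row vector $u$ *refutes* the system if there is no solution to the single equation

$$(uA)x=ub,\qquad x\in I.\tag{1.2}$$

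Kannan [80, Theorem 5.4] proved that if $\{x\in\mathbb R^n_+:Ax=b\}$ is bounded and contains no integer point, then some integer vector $u$ refutes $(b,\mathbb Z^n_+)$. He gave an example showing that boundedness cannot be dropped. He also compared the theorem with its two classical counterparts, for nonnegative real variables and for unrestricted integer variables.

Those two counterparts have a further property: $u$ can be taken from a finite list that depends only on $A$. In the real case this is Weyl's theorem, and in the integer case it follows from the Smith normal form. Kannan's multiplier, on the other hand, grows with $b$. Sometimes it must. The system

$$2x_1+x_3=2t+1,\qquad x_2+x_3=0,\qquad x\in\mathbb Z^3_+$$

is refuted by $u=(1,2t+2)$, and Section 5 shows that linear growth in $t$ cannot be avoided. We therefore ask: **for which matrices does one finite list refute every infeasible system, and how fast must the multiplier grow when there is no such list?** We have not found this question in the literature.

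Section 3 gives the answer for systems with explicit bounds. A finite list exists precisely when every circuit of $A$ has pairwise coprime entries. This is a counterpart of the theorem of Hoffman and Kruskal [56], by which real and lattice feasibility together imply feasibility in every box precisely when all circuits have entries $0,\pm1$. Lee [89] and Ekbatani, Natura and Végh [21] study other restrictions on the entries of circuits and their consequences for linear programming.

Section 4 gives the answer for the box $\mathbb Z^n_+$, together with the least length of a list for right hand sides in the lattice of $A$. Section 5 treats the growth of the multiplier under Kannan's boundedness hypothesis, and Section 6 treats complexity.

Earlier aggregation schemes, such as those of Bradley [71] and Glover and Babayev [95], preserve the set of solutions and use weights that grow with $b$ or with the bounds. Rosenberg [74] and Poirion, Ky and Liberti [16] determine how many equations are needed to preserve the set of solutions. For a fixed nonnegative matrix, the classical coprime weights give coefficients of order $\|b\|^{m-1}$. Theorem 5.2 replaces $m-1$ by the best exponent for refuting systems with the given matrix. Blair and Jeroslow [82] describe the feasible right hand sides of every matrix by a finite formula, but it uses nested roundings in place of knapsack equations. We rely throughout on the idea, due to Gomory [65], of dropping the bounds on variables that lie far from them.

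Our notation is as follows.

- $A_j$ is the $j$th column of $A$, and $\|\cdot\|$ is the largest absolute value of an entry.
- $\Lambda=A\mathbb Z^n$, $S=A\mathbb Z^n_+$ and $C=A\mathbb R^n_+$.
- For a set $J$ of indices, $L_J$ is the lattice generated by the $A_j$ with $j\in J$, and $\Lambda_J=\Lambda\cap\operatorname{span}L_J$.
- $\Delta$ is the largest absolute value of a subdeterminant of $A$, and $\theta=n\Delta$.
- A *multiplier* is a rational row vector $u$ with $uA$ integral, that is, a homomorphism $\Lambda\to\mathbb Z$. Nonzero scaling does not affect what $u$ refutes.
- A *circuit* is a nonzero integer vector in $\ker A$ with minimal support and with greatest common divisor 1.
- A *face* is a set $F=\{j:\sigma A_j=0\}$, where $\sigma$ is a multiplier with $\sigma A\ge0$. A *facet* is a maximal proper face, and its $\sigma$ is called its *normal*.

## Section 2. Relaxation of Bounds and Aggregation

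This section collects three standard tools. We first recall some facts about faces. The facet normals define $C$. The normals of the facets containing a face $F$ have common kernel $\operatorname{span}L_F$. Also $S\cap\Lambda_F\subseteq L_F$.

If $b\notin\Lambda$, then $ub\notin\mathbb Z$ for some row $u$ of the inverse of a basis matrix of $\Lambda$. Thus $m$ fixed multipliers refute all such systems, in every box.

We need the following theorem of Cook, Gerards, Schrijver and Tardos [86]. Suppose an integer matrix $M$ has $n$ columns and subdeterminants at most $\Delta$ in absolute value. If $My\le c$ has an integer solution, then every real solution is within $n\Delta$ of an integer solution in each coordinate. The first lemma is an immediate consequence.

**Lemma 2.1.** Let $x$ be a real solution of $Ax=b$ that satisfies the bounds of $I$. Obtain $I'$ from $I$ by dropping some bounds, each at distance at least $\theta$ from the corresponding $x_j$. If $(b,I')$ is feasible, so is $(b,I)$.

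**Lemma 2.2.** Let $F$ be the smallest face containing $J$.

(i) $S+L_J=S+L_F$.

(ii) Suppose $Ax=b$ with $x\in\mathbb R^n_+$ and $x_j\ge\theta$ for all $j\in J$. If $b\in S+L_F$, then $b\in S$.

**Proof.** The vector $f=\sum_{j\in J}A_j$ lies in the relative interior of the cone generated by the columns of $F$. So for each $k\in F$ there are positive integers $M,N$ with $M(Nf-A_k)\in S$. Then
$$-A_k=(M-1)A_k+M(Nf-A_k)-MNf\in S+L_J .$$
This proves (i). Part (ii) follows from (i) and Lemma 2.1. □

With $J=\emptyset$, the same argument shows that finitely many integer vectors whose cone is a linear space generate a group as a semigroup.

The last tool is aggregation with coprime weights (compare Glover and Babayev [95] and Poirion, Ky and Liberti [16]).

**Lemma 2.3.** Let $\phi_1,\dots,\phi_k$ be multipliers with $\phi_iA\ge0$. Let $q_1,\dots,q_k$ be pairwise coprime positive integers with product $Q$, and put $u=\sum_i(Q/q_i)\phi_i$. Suppose $b\in\Lambda$ and $\phi_ib<q_i$ for all $i$. If $y\in S$ and $uy=ub$, then $\phi_iy=\phi_ib$ for all $i$.

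**Proof.** The integers $z_i=\phi_i(y-b)$ satisfy $\sum_i(Q/q_i)z_i=0$, so $q_i$ divides $z_i$. Since $z_i>-q_i$, all $z_i$ are nonnegative. Hence all are zero. □

## Section 3. Finite Lists for Problems with Explicit Bounds

In this section the bounds, as well as the right hand side, are allowed to vary.

**Theorem 3.1.** The following are equivalent.

(a) There is a finite set of multipliers such that every infeasible system $(b,I)$ with $I$ finite is refuted by one of them.

(b) Every infeasible system $(b,I)$, with $I$ finite or not, is refuted by some multiplier.

(c) The nonzero entries of each circuit of $A$ are pairwise coprime.

Before the proof, we give some examples. Condition (c) holds for unimodular matrices and for matrices with one row. It also holds for two-row matrices in which each column has coprime entries, since a prime dividing two entries of a circuit would then divide the third. Kannan's unbounded counterexample has
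$$A=\begin{pmatrix}2&-2&-1&0\\-2&2&0&-1\end{pmatrix},$$
with the circuit $(1,0,2,-2)$. The theorem says that circuits of this kind are the only obstruction.

Two lemmas extract the structure that (c) provides. For a prime $p$, let $R_p$ be the ring of rationals with denominator prime to $p$.

**Lemma 3.2.** Assume (c). Let $V=\operatorname{span}L_H$, and let $T$ be a set of indices with $A_j\notin V$ for all $j\in T$. Then $L_{H\cup T}\cap V=L_H$.

**Proof.** Write $L=L_{H\cup T}$. The group $(L\cap V)/L_H$ is finite, so it suffices to show that $R_pL\cap V=R_pL_H$ for every prime $p$.

Columns that form a basis of $L/pL$ form a basis of the $R_p$-module $R_pL$. Among all $B\subseteq H\cup T$ that index a basis of $R_pL$, choose one with $|B\cap H|$ largest. For $h\in H\setminus B$ write
$$A_h=\sum_{i\in B}\alpha_iA_i,\qquad\alpha_i\in R_p .$$
This relation is a circuit multiplied by a unit of $R_p$. By (c), at most one nonzero $\alpha_i$ is a nonunit.

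For $i\in B\cap T$ the coefficient $\alpha_i$ is a nonunit, since otherwise we could exchange $i$ for $h$. So at most one $i\in B\cap T$ has $\alpha_i\neq0$. If there were exactly one, that $A_i$ would lie in $V$. Hence there is none.

It follows that $R_pL_H$ is generated by the columns of $B\cap H$. These are part of a basis of $R_pL$, and so $R_pL\cap V=R_pL_H$. □

**Lemma 3.3.** Assume (c), and let $B$ index $m$ independent columns. Then $\Gamma=\Lambda/L_B$ is a direct sum of cyclic groups in such a way that the image of each column lies in a single summand.

**Proof.** Use coordinates with respect to the basis $B$, so that $\Gamma\subseteq(\mathbb Q/\mathbb Z)^B$. Let $Z_k\subseteq B$ be the support of the coordinate vector of $A_k$. For $Z\subseteq B$, let $\Gamma_Z$ be generated by the images of the columns with $Z_k=Z$. These subgroups generate $\Gamma$.

Fix a prime $p$. Call $k$ *singular* if some coordinate of $A_k$ is not in $R_p$. Only singular columns contribute to the $p$-part of $\Gamma$. If $k$ is singular, $p$ divides the $k$th entry of the circuit contained in $B\cup\{k\}$. By (c) it divides no other nonzero entry. Thus all nonzero coordinates of $A_k$ have the same $p$-adic valuation, say $-v_k<0$.

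Let $k\ne l$ be singular, with $v_k\ge v_l$ and $i\in Z_k\cap Z_l$. Eliminating the $i$th coordinate gives
$$A_l-\alpha A_k=\sum_{j\in B\setminus\{i\}}\beta_jA_j,\tag{3.1}$$
where $\alpha$ has valuation $v_k-v_l\ge0$. Since $(B\setminus\{i\})\cup\{k\}$ is a basis, (3.1) is a multiple of a circuit. If some $\beta_j$ were not in $R_p$, the $k$th and $l$th entries of that circuit would both be divisible by $p$. So all $\beta_j$ are in $R_p$.

This has two consequences. First, $Z_k=Z_l$, because an index $j$ in just one of the two sets would give $\beta_j$ the valuation $-v_l$. Second, in the $p$-part of $\Gamma$, the image of $A_l$ is a multiple of the image of $A_k$.

Hence the $p$-part of each $\Gamma_Z$ is cyclic, and distinct sets $Z$ with nontrivial $p$-parts are disjoint. The sum of these $p$-parts is therefore direct. Since $p$ was arbitrary, each $\Gamma_Z$ is cyclic and $\Gamma=\bigoplus_Z\Gamma_Z$. □

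**Proof of Theorem 3.1.** Statements (a), (b) and (c) are unaffected by negating a column. Also, for $x^0\in\mathbb Z^n$, the systems $(b,I)$ and $(b-Ax^0,I-x^0)$ are refuted by the same multipliers.

*(a) implies (b).* Let $(b,I)$ be infeasible. Some member of the list refutes $(b,I\cap[-t,t]^n)$ for infinitely many positive integers $t$. It then refutes $(b,I)$. In particular, the list of (a) serves for all boxes.

*(b) implies (a).* Let $(b,I)$ be infeasible with $I$ finite.

Suppose first that there is no real solution within the bounds. Then the function
$$u\mapsto ub-\max_{x\in I}uAx$$
is positive somewhere. The hyperplanes $uA_j=0$, for $A_j\ne0$, cut the space of row vectors into pointed rational cones, and the function is linear on each cone. So it is positive on an extreme ray of one of them. One multiplier from each such ray gives a finite list for this case.

Otherwise let $x$ be a real solution within the bounds. Drop all bounds at distance at least $\theta$ from $x$, to obtain $I'$. By Lemma 2.1, $(b,I')$ is infeasible. Translate this system by $x^0=\lfloor x\rfloor$. Its right hand side becomes $A(x-x^0)$, which has norm at most $n\|A\|$. Its remaining bounds have absolute value at most $\theta+1$. Only finitely many systems arise in this way, and (b) supplies a multiplier for each. Since $I\subseteq I'$, that multiplier refutes $(b,I)$.

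*(b) implies (c).* Suppose that a prime $p$ divides two nonzero entries $\lambda_i,\lambda_j$ of a circuit $\lambda$. We may assume $\lambda_i>0>\lambda_j$. Let $H$ be the rest of the support of $\lambda$. Take $I_i=I_j=\mathbb Z_+$, take $I_k=\mathbb Z$ for $k\in H$, and take $I_k=\{0\}$ otherwise. Put
$$b=\frac{\lambda_i}{p}A_i+\frac{\lambda_j}{p}A_j=-\frac1p\sum_{k\in H}\lambda_kA_k .$$
Any integer solution of $Ax=b$ with support inside that of $\lambda$ has $x_i=\lambda_i(t+1/p)$ and $x_j=\lambda_j(t+1/p)$ for an integer $t$. One of these is negative, so $(b,I)$ is infeasible.

Let $u$ be any multiplier. If $uA_k=0$ for all $k\in H$, then $ub=0$ and $x=0$ solves (1.2). Otherwise let $a=uA_k\ne0$ with $k\in H$. Then (1.2) is solved by
$$x_i=\frac{\lambda_i}{p},\qquad x_j=\frac{\lambda_j}{p}+|a\lambda_j|,\qquad x_k=-\frac{|a\lambda_j|}{a}\,uA_j,$$
with all other variables zero. So (b) fails.

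*(c) implies (b).* Let $(b,I)$ be infeasible. We may assume that $b\in\Lambda$ and that each $I_j$ is $\mathbb Z$, $\mathbb Z_+$ or $\{0,\dots,d_j\}$.

Let $C'$ be the cone generated by the sets $I_jA_j$ with $I_j$ infinite, and let $V=C'\cap(-C')$. Partition the indices as follows:
$$H=\{j:A_j\in V,\ I_j\text{ infinite}\},\quad E=\{j:A_j\in V,\ I_j\text{ finite}\},\quad T=\{j:A_j\notin V\}.$$
As $V$ is a face of the cone $C'$, it is generated as a cone by the sets $I_jA_j$ with $j\in H$. By the remark after Lemma 2.2,
$$\sum_{j\in H}I_jA_j=L_H,\qquad V=\operatorname{span}L_H.\tag{3.2}$$

*Case 1: no $x_T\in\prod_{j\in T}I_j$ has $b-A_Tx_T\in V$.* Let $P$ be an integer matrix with kernel $V$. The equations
$$PA_Tx_T=Pb,\qquad x_j+y_j=d_j\quad(j\in T,\ I_j\text{ finite})$$
have no solution in nonnegative integers.

Their nonnegative real solutions form a bounded set. Indeed, a nonzero recession direction would express a point of $V$ as a positive combination of generators of $C'$ lying outside $V$. This is impossible because $V$ is a face.

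Kannan's theorem now gives a refuting combination of these equations. Let $w$ be its vector of weights on the rows of $P$, and put $u=wP$. Since $u$ vanishes on $V$, a solution of (1.2), together with $y_j=d_j-x_j$, would solve that combination. So $u$ refutes $(b,I)$.

*Case 2: some $x^0_T\in\prod_{j\in T}I_j$ has $b-A_Tx^0_T\in V$.* Obtain $I'$ from $I$ by dropping all bounds on the variables of $H\cup T$. We show that $(b,I')$ is still infeasible.

If $x\in I'$ solves $Ax=b$, then $A_T(x_T-x_T^0)\in V$. By Lemma 3.2 this vector lies in $L_H$. Hence $b\in A_Tx_T^0+A_Ex_E+L_H$, and (3.2) makes $(b,I)$ feasible. This is a contradiction.

The columns of $H\cup T$ span $\mathbb R^m$, so we can choose a basis $B\subseteq H\cup T$. The variables of $B$ are free in $I'$. Therefore $Ax=b$ has no solution in $I'$ even as an equation in $\Gamma=\Lambda/L_B$.

By Lemma 3.3, this equation splits into equations in cyclic groups, no two of which share a variable. One of them, say in $\mathbb Z/q$, is unsolvable. Since $\Lambda$ is free, the projection $\Lambda\to\mathbb Z/q$ lifts to a multiplier $u$. Then (1.2) is unsolvable modulo $q$. □

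## Section 4. Finite Lists for Problems in Nonnegative Variables

From now on the box is $\mathbb Z^n_+$, and we speak of refuting $b$. Thus $u$ refutes $b$ when $ub\notin uS$. No boundedness is assumed in this section. For a face $F$, write $f_F=\sum_{j\in F}A_j$.

**Definition 4.1.** A face $F$ is *essential* if there is a $b\in\Lambda$ such that $b\notin S+L_F$ but $b\in S+L_G$ for every face $G\supsetneq F$.

Every facet is essential. The other essential faces are faces that carry families of holes in the decomposition of Katthän [12].

**Theorem 4.1.** The following are equivalent.

(a) There is a finite set of multipliers such that every $b\in\mathbb Z^m\setminus S$ is refuted by one of them.

(b) $L_F=\Lambda_F$ for every face $F$.

(c) For every $b\in\Lambda\cap C$, we have $tb\in S$ for all sufficiently large integers $t$.

When these hold, the least number of multipliers needed to refute all of $\Lambda\setminus S$ equals the number of essential faces.

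The indices $[\Lambda_F:L_F]$ are familiar in toric geometry, where they count local branches (Gelfand, Kapranov and Zelevinsky [94, Chapter 5]). The point here is their equivalence with (a).

**Lemma 4.2.** Let $b\in\Lambda$, and let $u$ be a multiplier.

(i) If $u$ refutes $b$, then $uA\ge0$ or $uA\le0$.

(ii) If $u$ refutes $b+tf_F$ for infinitely many $t\in\mathbb Z_+$, then $G=\{j:uA_j=0\}$ is a face containing $F$, and $b\notin S+\Lambda_G$.

**Proof.** If $uA$ has entries of both signs, then $uS$ is a group and so equals $u\Lambda$. This proves (i).

For (ii), assume $uA\ge0$. If $uf_F>0$, then $uS$ contains all large members of $u\Lambda$, and only finitely many $b+tf_F$ are refuted. So $uf_F=0$, which gives $F\subseteq G$. If $b\in S+\Lambda_G$, then $u(b+tf_F)=ub\in uS$, contrary to hypothesis. □

**Proof of Theorem 4.1.** Suppose that (a) holds and $b\in\Lambda_F\setminus L_F$. No $b+tf_F$ lies in $S$, so one member of the list refutes infinitely many of these vectors. Lemma 4.2 gives a face $G\supseteq F$ with $b\notin S+\Lambda_G$. But $b\in\Lambda_F\subseteq\Lambda_G$. Thus (a) implies (b).

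Apply the same argument to a vector $b$ showing that $F$ is essential. It yields a member $u$ of the list with $\{j:uA_j=0\}=F$. So every list has at least as many members as there are essential faces.

Now assume (b). For an essential face $F$, let $\sigma_1,\dots,\sigma_k$ be the normals of the facets containing $F$. Choose pairwise coprime $q_i>\theta\sum_j\sigma_iA_j$, and form $u_F$ from the $\sigma_i$ and $q_i$ as in Lemma 2.3.

Let $b\in\Lambda\setminus S$. By Lemma 2.2(i) with $J=\emptyset$, the smallest face $F$ has $S+L_F=S$. So we can choose $F$ maximal with $b\notin S+L_F$. This face is essential. We show that $u_F$ refutes $b$.

If $F$ is a facet, then $u_F=\sigma_1$. An equation $u_Fy=u_Fb$ with $y\in S$ would give $y-b\in\Lambda_F=L_F$, which is impossible.

Otherwise, maximality gives $\sigma_ib\ge0$ for all $i$. The remaining facet normals are positive on $f_F$. So for a large integer $t$, the vector $b'=b+tf_F$ equals $Ax$ for a real $x\ge0$ with $x_j\ge\theta$ on $F$.

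If some $x_j$ with $j\notin F$ were at least $\theta$, maximality and Lemma 2.2(ii) would give $b'\in S$. Then $b\in S+L_F$, which is false. Hence $x_j<\theta$ outside $F$, and $\sigma_ib=\sigma_ib'<q_i$. By Lemma 2.3, an equation $u_Fy=u_Fb$ with $y\in S$ again gives $y-b\in\Lambda_F=L_F$. So $u_F$ refutes $b$. This proves the count, and the $m$ multipliers of Section 2 complete the list for (a).

To see that (b) implies (c), write $b=Ax$ with $x\ge0$ real, and let $F$ be the smallest face containing the support of $x$. Then $tb\in\Lambda_F=L_F$, and Lemma 2.2(ii) applies to $tx$ for large $t$.

Conversely, assume (c) and let $z\in\Lambda_F$. Choose an integer $t$ with $b=z+tf_F\in C$. Two consecutive multiples of $b$ lie in $S\cap\Lambda_F\subseteq L_F$. So $b$, and hence $z$, lies in $L_F$. □

## Section 5. Size of the Smallest Infeasible Knapsack

In this section we impose Kannan's boundedness hypothesis, in the form

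$$Ax=0,\ x\ge0\ \Longrightarrow\ x=0.\tag{5.1}$$

The empty set is then a face. For $b\in\mathbb Z^m\setminus S$, let $h(b)$ be the least value of $\|uA\|$ over the multipliers that refute $b$. The constants hidden by $O$ and $\Theta$ depend only on $A$.

If $b\notin\Lambda$ or $b\notin C$, a fixed list refutes $b$, so $h(b)=\Theta(1)$. It remains to treat the *holes*, that is, the members of $(\Lambda\cap C)\setminus S$.

Let $b$ be a hole, and let $x\ge0$ be any real solution of $Ax=b$. Number the variables so that $x_1\ge\cdots\ge x_n$, and let $s$ be the number of $j$ with $x_j\ge2\theta$. For $0\le j\le s$, let $F_j$ be the smallest face containing $\{1,\dots,j\}$. Write $\Lambda_j=\Lambda_{F_j}$ and $F=F_s$.

**Definition 5.1.** A lattice $K$ is *admissible* if $L_F\subseteq K\subseteq\Lambda_F$ and $b\notin S+K$. For such a $K$, let $r_j=r_j(K)$ be the least number of generators of the finite group $\Lambda_j/(K\cap\Lambda_j)$, and put
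$$\Pi(K)=\prod_{j=1}^s x_j^{\,r_j-r_{j-1}} .$$

By Lemma 2.2(ii), $L_F$ is admissible. The groups in the definition form an increasing chain of subgroups of $\Lambda_F/K$, so $0=r_0\le\cdots\le r_s$. For $s\geq1$ we can rewrite the product as
$$\Pi(K)=x_s^{\,r_s}\prod_{j<s}(x_j/x_{j+1})^{r_j},\tag{5.2}$$
which is nondecreasing in each $r_j$.

**Theorem 5.1.** Assume (5.1). For every hole $b$ and every nonnegative real solution $x$,
$$h(b)=\Theta\Big(\min_{K\text{ admissible}}\Pi(K)\Big).$$
The same estimate holds for the least value of $|ub|$ over the multipliers that refute $b$.

The second statement concerns the quantity that governs the cost of checking (1.2) by dynamic programming.

**Proof.** Fix a positive integer $D$ with $D\Lambda_G\subseteq L_G$ for all faces $G$. The auxiliary bases and maps chosen below depend only on the numbering, on $s$ and, in the upper bound, on $K$. There are finitely many possibilities for these, so all constants depend only on $A$.

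*Upper bound.* Fix an admissible $K$. We first construct subgroups $0=N_0\subseteq\cdots\subseteq N_s$ such that $N_j\subseteq K\cap\Lambda_j$ and $\Lambda_j/N_j$ is free of rank $r_j$.

Given $N_{j-1}$, the group $\Lambda_j/N_{j-1}$ is free, because $\Lambda_{j-1}/N_{j-1}$ and $\Lambda_j/\Lambda_{j-1}$ are free. By the Smith normal form, it has a basis all but $r_j$ of whose members lie in $(K\cap\Lambda_j)/N_{j-1}$. Adjoin those members to $N_{j-1}$ to obtain $N_j$.

Put $r=r_s$. The image of $\Lambda_j$ in $\Lambda_F/N_s\cong\mathbb Z^r$ has rank at most $r_j$. So this quotient has coordinates $\psi_1,\dots,\psi_r$ such that $\psi_i$ vanishes on $\Lambda_j$ whenever $i>r_j$. Extend each $\psi_i$ to a multiplier, which is possible because $\Lambda/\Lambda_F$ is free.

For $r_{j-1}<i\le r_j$, take a multiplier $\tau$ with $\tau A\ge0$ that defines the face $F_{j-1}$. Put $\phi_i=\psi_i+MD\tau$, with the integer $M$ large enough that $\phi_iA\ge0$. Since $\phi_i$ vanishes on $A_1,\dots,A_{j-1}$, we have $\phi_ib=O(x_j)$.

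Let $\phi_{r+1},\dots,\phi_k$ be the normals of the facets containing $F$. There is at least one, since $b\in\Lambda\setminus(S+L_F)$. For these, $\phi_ib=O(1)$.

Let $q_i$ be the least power of the $i$th prime that exceeds $\phi_ib$, and form $u$ as in Lemma 2.3. Then $Q=O(\Pi(K))$, and both $\|uA\|$ and $ub$ are $O(Q)$.

Suppose $uy=ub$ with $y\in S$. By Lemma 2.3, every $\phi_i$ vanishes on $z=y-b$. Thus $z\in\Lambda_F$ and $\psi_iz\equiv0\pmod D$ for $i\le r$. It follows that $z\in N_s+D\Lambda_F\subseteq K$, contradicting admissibility. So $u$ refutes $b$.

*Lower bound.* Let $u$ refute $b$. By Lemma 4.2(i) we may assume $uA\ge0$. Choose a basis $e_1,\dots,e_d$ of $\Lambda_F$ such that each $\Lambda_j$ is generated by an initial segment. Put $w_i=x_j$, where $j$ is least with $e_i\in\Lambda_j$. Define a norm by
$$\Big\|\sum_i z_ie_i\Big\|_*=\max_i|z_i|/w_i .$$

**Claim 1.** There is a $\delta\in(0,1]$, depending only on $A$, with the following property. If $z\in\Lambda_F$ and $\|z\|_*\le\delta$, then $b+z\in C$; and if also $b+z\in S+L_F$, then $b+z\in S$.

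*Proof.* Let $j$ be least with $e_i\in\Lambda_j$. By Lemma 2.2(i), each of $\pm e_i$ is a real combination of columns whose negative coefficients occur only among $A_1,\dots,A_j$. So $z_ie_i$ can be added to $b$ by changing $x$ in a way that decreases only the $x_k$ with $k\le j$. Each decreases by $O(\delta x_j)$, and $x_j\le x_k$.

For small $\delta$ we therefore obtain a real solution $x'\ge0$ of $Ax'=b+z$ with $x'_k\ge x_k/2\ge\theta$ for all $k\le s$. Now apply Lemma 2.2(ii). □

Put $\varepsilon=\delta/(mD)$. Let $v_1,\dots,v_l$ be a maximal linearly independent subset of
$$\{v\in\Lambda_F: uv=0,\ \|v\|_*\le\varepsilon\}.$$
Put $N=\Lambda_F\cap\operatorname{span}(v_1,\dots,v_l)$ and $K=N+L_F$.

**Claim 2.** $K$ is admissible.

*Proof.* Suppose $b+z\in S+L_F$ with $z\in N$. Subtracting integer multiples of the vectors $Dv_i\in L_F$, we may assume that $z=\sum_i\xi_iv_i$ with $0\le\xi_i<D$. Then $\|z\|_*\le\delta$, and Claim 1 gives $b+z\in S$. But $u(b+z)=ub$, a contradiction. □

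Let $Y$ be the set of $i$ such that $e_i$ is not in the span of $N$ and $e_1,\dots,e_{i-1}$. The number of $i\in Y$ with $e_i\in\Lambda_j$ is the rank of the image of $\Lambda_j$ in the free group $\Lambda_F/N$. That image maps onto $\Lambda_j/(K\cap\Lambda_j)$, so its rank is at least $r_j(K)$. By the monotonicity in (5.2), $\prod_{i\in Y}w_i\ge\Pi(K)$. Consequently the set
$$W=\Big\{\sum_{i\in Y}z_ie_i:\ z_i\in\mathbb Z,\ 0\le z_i\le\varepsilon w_i\Big\}$$
has at least $\varepsilon^m\Pi(K)$ members.

A nonzero difference of two members of $W$ has norm at most $\varepsilon$ and is not in $N$. By the maximality of $v_1,\dots,v_l$, it is not annihilated by $u$. So $u$ is one-to-one on $W$.

Put $g=\theta\sum_jA_j$. Lemma 2.2(ii), applied with all the columns, gives $g+(\Lambda\cap C)\subseteq S$. Also $ug>0$.

Suppose two members of $W$ had $u$-values congruent modulo $ug$. Their difference $z$, taken in the proper order, would satisfy $uz+k\,ug=0$ for an integer $k\ge1$. By Claim 1, $b+z\in\Lambda\cap C$. So $b+z+kg$ would be a member of $S$ with $u$-value $ub$, which is impossible. Hence
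$$n\theta\,\|uA\|\ge ug\ge|W|\ge\varepsilon^m\Pi(K).$$

Finally, each $z\in W$ has $b\pm z\in C$, so $|uz|\le ub$. Since $ub\ge1$, we get $3ub\ge2ub+1\ge|W|$. □

We now pass to the worst case. For a face $F$ and $b\in\Lambda\setminus(S+L_F)$, let $\kappa(F,b)$ be the least number of generators of $\Lambda_F/K$, taken over all $K$ with $L_F\subseteq K\subseteq\Lambda_F$ and $b\notin S+K$. When $\Lambda_F/L_F$ is a vector space over a prime field, this is an instance of the critical problem of Crapo and Rota [70].

Let $\rho(A)$ be the largest value of $\kappa(F,b)$. Let $\Delta_0\le\Delta$ be the largest index in $\Lambda$ of a lattice generated by $m$ independent columns.

**Theorem 5.2.** Assume (5.1). As $\beta\to\infty$,
$$\max\{h(b):b\in\mathbb Z^m\setminus S,\ \|b\|\le\beta\}=\Theta\big(\beta^{\rho(A)}\big).$$
The integer $\rho(A)$ is at most $\min(m-1,\log_2\Delta_0)$. It is zero precisely when the conditions of Theorem 4.1 hold.

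**Proof.** By (5.1), a nonnegative real solution has $x_1=O(\beta)$. Since $\Pi(K)\le x_1^{r_s(K)}$, the upper bound follows from Theorem 5.1.

For the lower bound, we may assume $\rho(A)\ge1$. Let $\kappa(G,b_0)=\rho(A)$. Then $b_0\in S+\Lambda_G$, so $b_0+t_0f_G=Ax^0$ for some integer $t_0$ and some real $x^0\ge0$.

For $t\in\mathbb Z_+$, the vector $b_t=b_0+(t_0+t)f_G$ is a hole of norm $O(t+1)$. A real solution is obtained by adding $t$ to the coordinates of $x^0$ in $G$. For large $t$ these are the largest coordinates, so $F_j=G$ for $j=|G|$.

If $K$ is admissible for $b_t$, then $K\cap\Lambda_G$ contains $L_G$, and $b_0\notin S+(K\cap\Lambda_G)$. Hence $r_j(K)\ge\rho(A)$. By (5.2), $\Pi(K)\ge t^{\rho(A)}$, and Theorem 5.1 gives the lower bound.

A proper face has rank at most $m-1$, so $\rho(A)\le m-1$. Next, choose a maximal independent set $B'$ of columns in a face $F$ and extend it to a basis $B$ of columns. Then $\Lambda_F/L_{B'}$ embeds in $\Lambda/L_B$. So $[\Lambda_F:L_F]\le\Delta_0$, and $\rho(A)\le\log_2\Delta_0$.

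Lastly, any $b\in\Lambda_F\setminus L_F$ has $\kappa(F,b)\ge1$. If there is no such $b$ for any face, then every $\kappa$ is zero. □

We close the section with two examples.

**Example 5.3 (matching).** Take $k\ge2$ disjoint triangles, and join a hub vertex to one vertex of each. Let $A$ be the vertex-edge incidence matrix, so that $\Lambda$ consists of the vectors with even sum. Let $b$ equal $k-2$ at the hub and $2t+1$ elsewhere.

For large $t$ this is a hole. In a real solution the triangle edges have values $t+O(1)$, and they form the face $F$. Recording the parity of the sum on each triangle identifies $\Lambda_F/L_F$ with the even-weight vectors of $(\mathbb Z/2)^k$.

For $z\in\Lambda_F$, we have $b+z\in S+L_F$ precisely when at most $k-2$ triangles have an odd sum. This happens for every $z\notin L_F$. So only $L_F$ is admissible, and $h(b)=\Theta(t^{k-1})$.

Here $\Delta_0=2^{k-1}$. Thus the bound $\log_2\Delta_0$ is attained, and every positive integer occurs as $\rho(A)$.

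**Example 5.4 (coloring).** For a connected nonbipartite graph $G$, consider
$$2y_v+\sum_{e\ni v}x_e=2t\quad\text{for all vertices }v,\qquad\sum_ex_e=1 .$$
For large $t$ the right hand side is a hole, and $F$ consists of the columns of the $y_v$. The group $\Lambda_F/L_F$ is the space of even-weight vectors over $\mathbb Z/2$ indexed by the vertices.

A lattice $K$ is admissible when it contains the incidence vector of no edge. A linear map from this space to $(\mathbb Z/2)^r$ that annihilates no edge amounts to a proper coloring with $2^r$ colors. Hence
$$h(b)=\Theta\big(t^{\lceil\log_2\chi(G)\rceil}\big),$$
where $\chi(G)$ is the chromatic number.

## Section 6. An *NP*-Completeness Result for Finite Lists

Our last result concerns the following question.

> (6.1) Given $A$, does it fail to have a finite list of multipliers refuting every $b\in\mathbb Z^m\setminus S$?

Call two odd cycles of a graph *separated* if they are disjoint and no edge joins them. We use two known results.

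- Deciding whether a graph has two separated odd cycles is *NP*-complete (Golovach, Kamiński, Paulusma and Thilikos [12]).
- If a connected graph has no two separated odd cycles, its incidence matrix satisfies $S=\Lambda\cap C$ (Ohsugi and Hibi [98]; Simis, Vasconcelos and Villarreal [98]).

**Theorem 6.1.** Question (6.1) is *NP*-complete, even for incidence matrices of connected nonbipartite graphs.

**Proof.** By Theorem 4.1, a face with $L_F\ne\Lambda_F$ certifies a Yes answer. That $F$ is a face can be checked by linear programming. The two lattices can be compared in polynomial time by the algorithms of Kannan and Bachem [79]. So (6.1) is in *NP*.

Given a graph with at least one edge, add a vertex adjacent to all others. The new graph is connected and nonbipartite, and it has two separated odd cycles if and only if the original does. Let $A$ be its incidence matrix. Then $\Lambda$ consists of the vectors with even sum.

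If there are no two separated odd cycles, then $S=\Lambda\cap C$, and condition (c) of Theorem 4.1 holds.

Otherwise, let $b$ be the incidence vector of the vertices of two separated odd cycles. Then $b\in\Lambda\cap C$. A nonnegative integer solution of $Ax=tb$ uses only edges within the vertex set of one cycle or of the other. So the sum of $tb$ over each cycle must be even, which is impossible for odd $t$. Thus condition (c) fails. □

We leave open the complexity of testing condition (c) of Theorem 3.1.
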